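# A projection method for large-scale T-Riccati equations with eigenvalues on the imaginary axis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Riccati equation for descriptor systems, $A^TX+X^TA+X^TRX+Q=0$ with $E^TX=X^TE$, arises in $J$-spectral factorization with a singular $E$ and indefinite $Q,R$ of low rank. Dopico, González, Kressner, and Simoncini posed its large-scale solution as an open problem, with closed-loop eigenvalues allowed on the extended imaginary axis. We present a randomized rational Krylov method for it. We assume that a real solution exists, that the Hamiltonian pencil is regular, and that $A-sE$ is regular with no eigenvalue in the open right half-plane. The index, the signs of $Q$ and $R$, and the Jordan structure on the axis are arbitrary.

In exact arithmetic and with high probability, $O(\log(1/\varepsilon))$ shifted solves produce a low-rank matrix that is the exact stabilizing solution of a T-Riccati equation within distance $\varepsilon$ of the given one. The perturbed $Q$ and $R$ need not be symmetric. The implied constant depends on the ranks and on resolvent bounds, and not otherwise on the dimension. For index at most one, and under a nondegeneracy condition, a low-rank correction gives geometric convergence to the set of semi-stabilizing solutions. The main tool is a random pairing of imaginary eigenvalues whose error bound involves no eigenvector condition number.

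**Key words.** matrix equations, T-Riccati equation, descriptor systems, rational Krylov subspace, palindromic pencil, sign characteristic

**AMS subject classification.** 65F45, 15A24, 15A22, 93B40

## 1 Introduction

We study the numerical solution of the *T-CARE*

$$A^TX+X^TA+X^TRX+Q=0,\qquad E^TX=X^TE, \tag{1.1}$$

where $E,A\in\mathbb R^{n\times n}$ are large and sparse, $E$ may be singular, and $Q,R$ are symmetric, possibly indefinite, and of low rank. One seeks a *semi-stabilizing* solution, for which $A+RX-sE$ is nonsingular whenever $\operatorname{Re}s>0$. The two equations in (1.1) are the symmetric and skew-symmetric parts of the *T-Riccati equation*

$$(A+E)^TX+X^T(A-E)+X^TRX+Q=0. \tag{1.2}$$

Small problems are treated by Kawamoto and Katayama [10] and by Chu, Lin, and Tan [6]. The large-scale problem is stated as open in [8, Section 2], where it motivates projection methods for T-Sylvester equations. However, the T-Sylvester operator obtained by linearizing (1.2) is singular if the closed loop has an imaginary eigenvalue or if $\dim\ker E\ge2$ [8, Theorem 2.2].

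Several large-scale methods address related problems. Benner and Palitta [4] compute minimal nonnegative solutions of T-Riccati equations under entrywise sign conditions. The low-rank iterations in [2, 15, 18] admit indefinite coefficients but target strictly stabilizing solutions. The methods in [13, 14] treat singular problems with a semidefinite Popov function. We know of no convergence theorem that covers indefinite data together with eigenvalues on the axis. Benner, Heiland, and Werner [2] note that even the solvability of projected indefinite equations had not been analyzed.

The difficulty is that solvability is not an open condition. The scalar equation $x^2-2x+q=0$ is solvable for $q=1$ and has no real solution for $q>1$. An arbitrarily accurate compression can thus be unsolvable. For semidefinite data one can perturb towards the solvable side. For indefinite data, that side can differ between frequencies and between Jordan blocks at one frequency.

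In this work, we let the compressed equation be unsolvable. We pair its imaginary eigenvalues and combine the paired eigenvectors with random phases. The expected defect is bounded by an integral of a signature function, however ill-conditioned the eigenvectors are (Section 3). We construct a compression for which this integral is small (Section 4). This yields a backward error bound under the regularity and spectral assumptions of Section 2 (Theorem 2.2). Section 6 proves forward convergence for index at most one under an additional condition.

Pairing *equal* eigenvalues of opposite sign characteristic is classical [9, 12], and perturbations that merge such eigenvalues are studied in [1]. Our averaging argument uses the counting idea of Spijker's lemma [16]. The first part of our basis is the low-rank ADI basis [11]; for its interpretation as a projection, see [13, 17].

**Notation.** The norm $\|\cdot\|$ is the spectral norm. If $U$ is an orthonormal basis of a subspace $\mathbb L$, then $\|G|_{\mathbb L}\|:=\|U^TGU\|$. The signature of a Hermitian matrix is the number of its positive eigenvalues minus the number of its negative ones. We write $\operatorname{graph}(X)=\{(x,Xx):x\in\mathbb R^n\}$.

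## 2 Preliminaries, relation to palindromic pencils, and main result

Unless stated otherwise, $Q$ and $R$ need not be symmetric. Following [3], we associate with (1.2) a matrix and a pencil,

$$G=\begin{bmatrix}Q&(A+E)^T\\A-E&R\end{bmatrix},\qquad P(z)=G+zG^T .$$

Every real matrix of order $2n$ defines an equation (1.2) in this way. Let $M$ and $N$ be the symmetric and skew-symmetric parts of $G$. With $s=(1-z)/(1+z)$ we have $P(z)=(1+z)(M+sN)$. The open unit disk corresponds to $\operatorname{Re}s>0$ and the unit circle to the extended imaginary axis. For (1.1), $M+sN$ is the Hamiltonian pencil up to a signed permutation of its rows.

A subspace with basis $U$ is *neutral* if $U^TGU=0$. Thus $X$ solves (1.2) if and only if its graph is neutral. A neutral subspace of dimension $n$ is *semi-stable* if $P(z)U$ has full column rank for $|z|<1$. It is *stable* if this holds for $|z|\le1$. A solution is *(semi-)stabilizing* if its graph is (semi-)stable. This agrees with Section 1, because a solution of (1.1) satisfies

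$$P(z)\begin{bmatrix}I\\X\end{bmatrix}=(1+z)\begin{bmatrix}-X^T\\I\end{bmatrix}(A+RX-sE).$$

We say that $X$ has *backward error at most* $\varepsilon$ if it is a stabilizing solution of the equation defined by some real $\tilde G$ with $\|\tilde G-G\|\le\varepsilon$. In the case (1.1), both residuals then have norm at most $\varepsilon(1+\|X\|^2)$.

Let $Q=C^TQ_0C$ and $R=BR_0B^T$ with $B,C^T\in\mathbb R^{n\times m}$. We scale so that $E,A,B,C,Q_0,R_0$ have norm at most one, and put $D(z)=(A-E)+z(A+E)$.

**Assumption 2.1.** The pencils $D$ and $P$ are regular. There are $\kappa\ge2$, $0<\varphi\le1$, and a monic polynomial $q$ of degree $\mu\ge1$ with zeros in $\frac12\le|z|\le2$, such that the following hold.

(a) The finite eigenvalues of $A-sE$ lie on the imaginary axis or in
$$\Sigma=\{s:\ 1/\kappa<|s|<\kappa,\ |\arg(-s)|<\pi/2-\varphi\}.$$
Moreover, $\|(A-E)^{-1}\|\le\kappa$, and $\|(A-sE)^{-1}\|\le\kappa^\mu$ on $\partial\Sigma$.

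(b) The rational functions $q(z)D(z)^{-1}$ and $q(z)P(z)^{-1}$ have norm at most $\kappa$ for $\big||z|-1\big|\le1/\kappa$.

Such parameters exist whenever both pencils are regular and $A-sE$ has no eigenvalue with positive real part. Indeed, let $q$ be $z+1$ times a polynomial that cancels the unimodular poles of both inverses, take $\varphi$ small, and then take $\kappa$ large. Note that $\mu$ counts orders of poles, so the dimension of $\ker E$ does not enter.

**Theorem 2.2.** *Let Assumption 2.1 hold. Suppose that $G$ has a neutral subspace of dimension $n$, as is the case if (1.2) has a real solution. Let $0<\varepsilon\le1/2$. In exact arithmetic and with probability at least $1-\varepsilon$, Algorithm 1 returns the factors of a real matrix with backward error at most $\varepsilon$ and rank at most*

$$k=O\Big(\frac{m^2\mu^3}{\varphi}\,\log\kappa\,\log\frac{m\mu\kappa}{\varphi\varepsilon}\Big).$$

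*It uses $O(k)$ matrix-vector products with $A,E$ or their transposes, and $O(k)$ solves with $A-\sigma E$ or its transpose, for $O(\log\kappa)$ distinct real shifts $\sigma$. The remaining work consists of $O(nk^2+k^3)$ operations and $O(1)$ eigenvalue or singular value decompositions of order $O(k)$. All implied constants are absolute.*

The hypothesis on the neutral subspace is necessary. If arbitrarily small backward errors are attainable, a limit of the corresponding graphs is neutral for $G$.

## 3 Nearly neutral subspaces by random pairing

In this section, $G$ is any real nonsingular matrix of order $2n$ such that the eigenvalues of $P$ are simple and different from $\pm1$. These matrices form a nonempty Zariski open set. Let $\operatorname{sig}(\omega)$ denote the signature of $M+i\omega N$.

Eigenvectors $v_1,v_2$ for eigenvalues $z_1,z_2$ satisfy $(1-z_1z_2)\,v_2^TGv_1=0$. Hence the real subspace $\mathbb S$ belonging to the eigenvalues with $|z|>1$ is neutral. So is the subspace for $|z|<1$, which has the same dimension.

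Each of the $\nu$ conjugate pairs of unimodular eigenvalues gives a real plane. For both $M$ and $N$, this plane is orthogonal to all other eigenvectors. A unimodular eigenvector $v$ satisfies $v^TGv=0$. After a scaling and a possible change of sign, its real and imaginary parts therefore form a basis $V_j\in\mathbb R^{2n\times2}$ with

$$V_j^TMV_j=\omega_jI,\qquad V_j^TNV_j=J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \omega_j\in\mathbb R\setminus\{0\}.$$

The eigenvalues off the circle contribute zero to the signature. Thus, for $\omega>0$ different from all $|\omega_j|$,

$$\operatorname{sig}(\omega)=2\,\#\{j:\omega_j>\omega\}-2\,\#\{j:\omega_j<-\omega\}. \tag{3.1}$$

Order the frequencies as $\omega_1\ge\dots\ge\omega_\nu$ and pair $j$ with $j'=\nu+1-j$. Fix $\omega_0>0$, different from all $|\omega_j|$, with $\operatorname{sig}(\omega_0)=0$. By (3.1), each index $j\le j'$ is of one of two types:

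- *low*, if $|\omega_j|,|\omega_{j'}|<\omega_0$;
- *high*, if $\omega_j>\omega_0$ and $\omega_{j'}<-\omega_0$.

Draw independent angles $\theta_j$ uniformly from $[0,2\pi)$, let $I_-=\operatorname{diag}(1,-1)$, and set

$$Z_j=\begin{cases}V_je^{\theta_jJ}+V_{j'}I_-,& j<j'\text{ low},\\ V_je^{\theta_jJ}e_1,&j=j',\\ |\omega_j|^{-1/2}V_je^{\theta_jJ}+|\omega_{j'}|^{-1/2}V_{j'}I_-,&j\text{ high}.\end{cases}$$

Let $\mathbb L_{\rm lo}$ be the sum of $\mathbb S$ and the ranges of the low $Z_j$. Define $\mathbb L_{\rm hi}$ in the same way from $\mathbb S$ and the high $Z_j$. These two subspaces are mutually orthogonal for $M$ and $N$, and

$$\mathbb L=\mathbb L_{\rm lo}+\mathbb L_{\rm hi} \tag{3.2}$$

has dimension $n$.

**Theorem 3.1.** *The form $N$ vanishes on $\mathbb L_{\rm lo}$, the form $M$ vanishes on $\mathbb L_{\rm hi}$, and*

$$\mathbb E\,\|G|_{\mathbb L_{\rm lo}}\|\le21\|N\|\int_0^{\omega_0}|\operatorname{sig}(\omega)|\,d\omega,\qquad \mathbb E\,\|G|_{\mathbb L_{\rm hi}}\|\le21\|M\|\int_{\omega_0}^\infty|\operatorname{sig}(\omega)|\,\frac{d\omega}{\omega^2}.$$

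*Proof.* For low $j$ we have $Z_j^TNZ_j=0$ and $Z_j^TMZ_j=g_jI$. Here $g_j=\omega_j+\omega_{j'}$ if $j<j'$, and $g_j=\omega_j$ if $j=j'$. The derivative $\dot Z_j$ with respect to $\theta_j$ satisfies $\dot Z_j^TNZ_j=I$.

Let $a,a'\in\mathbb L_{\rm lo}$, and let $Z_j\xi_j$ be the component of $a$ in $\operatorname{range}(Z_j)$. Then

$$a^TGa'=\sum_jg_j\,(\dot Z_j\xi_j)^TNa' .$$

Let $\Pi$ be the orthogonal projector onto $\mathbb L_{\rm lo}$. Since $N$ vanishes on this subspace, we may replace $\dot Z_j\xi_j$ by $(I-\Pi)\dot Z_j\xi_j$. Differentiating $\Pi a=a$ with respect to $\theta_j$, with the coordinates of $a$ held fixed, shows that this vector equals $(\partial_j\Pi)a$. Therefore

$$\|G|_{\mathbb L_{\rm lo}}\|\le\|N\|\sum_j|g_j|\,\|\partial_j\Pi\|. \tag{3.3}$$

Fix all angles except $\theta_j$, and let $\Pi'$ be the orthogonal projector onto the sum of the other summands of $\mathbb L_{\rm lo}$. Then $\Pi-\Pi'$ projects onto the range of $(I-\Pi')Z_j$, which lies in a fixed space of dimension at most four. In an orthonormal basis of that space,
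$$\Pi-\Pi'=H(H^TH)^{-1}H^T,$$
where $H$ has full column rank, at most two columns, and entries that are trigonometric polynomials of degree at most one.

Each of the at most 16 entries of this projector is a quotient of trigonometric polynomials of degree at most four, with values in $[-1,1]$. A nonconstant entry takes each value at most eight times, so its total variation is at most 16. Hence $\mathbb E\|\partial_j\Pi\|\le256/(2\pi)<41$.

The sequences $(\omega_j)$ and $(-\omega_{j'})$ are both decreasing. The $\ell^1$ distance between two such sequences is the $L^1$ distance between their counting functions. Applying this to the low frequencies and using (3.1), we get $\sum_j|g_j|=\frac12\int_0^{\omega_0}|\operatorname{sig}|$. With (3.3), this proves the first bound.

For high $j$ we have
$$Z_j^TMZ_j=0,\qquad Z_j^TNZ_j=g_jJ,\qquad \dot Z_j^TMZ_j=-J,$$
now with $g_j=1/\omega_j+1/\omega_{j'}$. The same argument applies with $M$ and $N$ interchanged, and $\sum_j|g_j|=\frac12\int_{\omega_0}^\infty|\operatorname{sig}|\,\omega^{-2}$. □

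The theorem gives a quantitative form of the classical existence criterion for the Hamiltonian Schur form [12].

**Corollary 3.2.** *Let $M$ be real symmetric of order $2n$ and let $N=J\otimes I_n$. There is a real symmetric $\tilde M$ such that $N^{-1}\tilde M$ has a real Lagrangian invariant subspace and*
$$\|\tilde M-M\|\le21\int_0^\infty|\operatorname{sig}(\omega)|\,d\omega .$$

*Proof.* For generic $M$, apply Theorem 3.1 with $\omega_0$ larger than all $|\omega_j|$. Take an orthonormal basis $U$ of a subspace $\mathbb L$ that satisfies the bound, and set $\tilde M=M-UU^TMUU^T$. For general $M$, approximate by generic matrices. The signature functions converge almost everywhere, are uniformly bounded, and have uniformly bounded support. The result follows by compactness. □

## 4 A rational Krylov compression

### 4.1 Normalization and parameters

Apply the congruence with $\operatorname{diag}(I,(A-E)^{-T})$ to $G$ and replace $B$ by $(A-E)^{-1}B$. In Sections 4 and 5 we keep the names $G,P,B,R$ for the transformed data, so that

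$$P(z)=\begin{bmatrix}Q(z)&T^T+zI\\I+zT&R(z)\end{bmatrix},\qquad T=(A-E)^{-1}(A+E),$$

where $Q(z)=Q+zQ^T$ and $R(z)=R+zR^T$. Now $\|G\|\le3\kappa^2$. Assumption 2.1(b) holds for $I+zT$ and $P$ up to a factor of four.

With absolute constants $c_1,c_2,c_3\ge2$, put

$$\eta=\Big(\frac{\varepsilon\varphi}{2m\mu\kappa}\Big)^{c_1},\qquad\delta=\eta^{c_2\mu},\qquad\tau=\delta^{c_3\mu}.$$

Let $\ell$ be the least integer with $\kappa(3\kappa)^\mu e^{-\ell\varphi/2}\le\tau^{m\mu+1}$. The shifts $\sigma_1,\dots,\sigma_d$ are the numbers $2^j$ with $|j|\le\lceil\log_2\kappa\rceil$, each repeated $\ell$ times. Set $k=m(d+\mu)$, which has the size stated in Theorem 2.2.

For given $c_2,c_3$, the number $k$ grows only linearly with $c_1$. Thus all sufficiently large $c_1$ give

$$100\,\kappa^2k\,\eta\le1. \tag{4.1}$$

We write $a\lesssim b$ if $a\le\eta^{-c\mu}b$ for an absolute constant $c$ that is independent of $c_1,c_2,c_3$ as long as (4.1) holds. The proofs require $c_2$ and $c_3$ to be large. The constant $c_1$ is chosen last.

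Let $\mathcal Z$ consist of $-1$, the zeros of $q$, and their reciprocals. Since $|\mathcal Z|\le2\mu+1$, there is a circle $\Gamma$ about the origin, with radius in $[1-2\eta,1-\eta]$, at distance at least $\eta^2$ from $\mathcal Z$. The algorithm uses none of $q$, $\mathcal Z$, $\Gamma$.

### 4.2 The compressed equation

Let $\zeta_i=(\sigma_i-1)/(\sigma_i+1)$, so that $1-|\zeta_i|\ge1/(2\kappa)$. Define $b_0=1$ and

$$f_i(t)=\frac{\sqrt{1-\zeta_i^2}}{1-\zeta_it}\,b_{i-1}(t),\qquad b_i(t)=\frac{t-\zeta_i}{1-\zeta_it}\,b_{i-1}(t).$$

Let $W_1$ have the block rows $Cf_i(T)$, $1\le i\le d$. Put $Y_i=Cb_i(T)$ and $Y=Y_d$. These matrices are computed by the ADI recurrences

$$Cf_i(T)=\sqrt{\sigma_i}\,Y_{i-1}(A-\sigma_iE)^{-1}(A-E),\qquad Y_i=Y_{i-1}(A-\sigma_iE)^{-1}(A+\sigma_iE). \tag{4.2}$$

The pair $(tf_i,b_{i-1})$ is the image of $(f_i,b_i)$ under a symmetric orthogonal $2\times2$ matrix with diagonal $(\zeta_i,-\zeta_i)$. Composing these maps gives, for $f=(f_1,\dots,f_d)^T$,

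$$\begin{bmatrix}tf\\1\end{bmatrix}=\begin{bmatrix}F&u\\v^T&e\end{bmatrix}\begin{bmatrix}f\\b_d\end{bmatrix}. \tag{4.3}$$

The matrix in (4.3) is orthogonal, and $F$ is triangular with diagonal entries $\zeta_i$.

If $T$ has unimodular eigenvalues, as it does for singular $E$, then $Y$ need not be small. We therefore add a second block. Let $K$ have the block rows $Y,YT,\dots,YT^{\mu-1}$. At least one of the intervals $(\tau^{i+1},\tau^i]$, $0\le i\le m\mu$, contains no singular value of $K$. Fix such an $i$. The rows of $W_2$ are the right singular vectors of $K$ with singular values above $\tau^i$, if any. Define

$$W=\begin{bmatrix}W_1\\W_2\end{bmatrix},\qquad \hat T=\begin{bmatrix}F\otimes I_m&(u\otimes I_m)YW_2^T\\0&W_2TW_2^T\end{bmatrix},\qquad \hat C=\begin{bmatrix}v^T\otimes I_m&eYW_2^T\end{bmatrix}.$$

The matrix $W$ has at most $k$ rows, and it may be rank deficient. With $\hat Q=\hat C^TQ_0\hat C$ and $\hat R=WRW^T$, the compressed equation is given by

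$$\hat G_0=\begin{bmatrix}\hat Q&\hat T^T\\I&\hat R\end{bmatrix}. \tag{4.4}$$

**Lemma 4.1.** *The following estimates hold.*

(a) $\|(F-tI)^{-1}\|\le8d\kappa$ *for* $|t|\ge1-4\eta$.

(b) $\|W\|,\|Y\|,\|\hat T\|,\|\hat C\|\lesssim1$.

(c) $\|WT-\hat TW\|+\|C-\hat CW\|\lesssim\tau$.

*Proof.* (a) We first argue as in [7]. For $|t|\le1$, the triangular matrix $(I-tF)^{-1}$ has a positive semidefinite Hermitian part and diagonal entries of modulus at most $2\kappa$. All its entries are therefore at most $4\kappa$ in modulus, and its norm is at most $4d\kappa$. This proves (a) for $|t|\ge1$.

Now let $1-4\eta\le|t|<1$. Each factor of $b_i(t)$ has squared modulus at least $1-16\kappa\eta$, so $|b_i(t)|\ge1/2$ by (4.1). The matrix $(F-tI)(I-\bar tF)^{-1}$ is a contraction whose determinant has modulus $|b_d(t)|$. Its inverse thus has norm at most two, which gives (a).

(b) The circle $t=-1/z$, $z\in\Gamma$, encloses the spectrum of $T$ and no pole of $f_i$ or $b_i$. On it, Assumption 2.1(b) gives $\|(tI-T)^{-1}\|\lesssim1$. Reflection in the unit circle gives $|b_i|\le2$, and hence $|f_i|\le8\kappa$. Cauchy's formula proves the claim.

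(c) Let $q^\#$ be the monic polynomial with zeros $-1/z_j$, where $z_j$ are the zeros of $q$. Its coefficients have absolute sum at most $3^\mu$, and $q^\#(t)(tI-T)^{-1}$ has no pole on the unit circle. Substituting $t=(s+1)/(s-1)$ in Cauchy's formula yields

$$b_d(T)q^\#(T)=\frac1{2\pi i}\oint_{\partial\Sigma}\Big(\prod_{j=1}^d\frac{s+\sigma_j}{s-\sigma_j}\Big)\,q^\#(t)\,(sE-A)^{-1}E\,ds .$$

All factors in the product have modulus at most one. For each $s\in\partial\Sigma$, some shift is within a factor $\sqrt2$ of $|s|$, and its factor has modulus at most $e^{-\varphi/2}$. The contour has length at most $2\pi\kappa$. Hence
$$\|Yq^\#(T)\|\le\kappa(3\kappa)^\mu e^{-\ell\varphi/2}\le\tau^{m\mu+1}.$$

Put $\Pi_\perp=I-W_2^TW_2$. Then $\|K\Pi_\perp\|\le\tau^{i+1}$. Expressing $YT^\mu$ through $Yq^\#(T)$ and the block rows of $K$, we obtain $\|KT\Pi_\perp\|\lesssim\tau^{i+1}$. Since $W_2=\Omega K$ with $\|\Omega\|\le\tau^{-i}$, it follows that $\|W_2T\Pi_\perp\|\lesssim\tau$. Also $\|Y\Pi_\perp\|\le\tau$. Finally, (4.3) gives

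$$WT-\hat TW=\begin{bmatrix}(u\otimes I_m)Y\Pi_\perp\\W_2T\Pi_\perp\end{bmatrix},\qquad C-\hat CW=eY\Pi_\perp. \qquad\square$$

### 4.3 Near solvability of the compressed equation

Draw $\hat G$ uniformly from the Frobenius ball of radius $\tau$ about $\hat G_0$, and put $\hat P(z)=\hat G+z\hat G^T$. Almost surely, Section 3 applies to $\hat G$. The next lemma confines the support of its signature function to a few short intervals.

**Lemma 4.2.** *Assume the hypotheses of Theorem 2.2 and let $c_3$ be sufficiently large. Let $\delta\le\vartheta\le\eta^2$, $\big||z|-1\big|\le2\eta$, and $\operatorname{dist}(z,\mathcal Z)\ge\vartheta$. Then the inverses of $P(z)$, $\hat P(z)$, $I+zT$, and $I+z\hat T$ have norm at most $\vartheta^{-O(\mu)}$. If $|z|=1$, then $\hat P(z)/(1+z)$ has signature zero.*

*Proof.* In this proof, "bounded" means bounded by $\vartheta^{-O(\mu)}$. For large $c_3$, the product of $\tau$ with any bounded quantity below is less than $1/2$.

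The inverses of $P(z)$, $I+zT$, and $T+zI$ are bounded by Assumption 2.1(b). For a unit row vector $w$,
$$\|w(I+zW_2TW_2^T)\|\ge\|wW_2(I+zT)\|-|z|\,\|W_2T\Pi_\perp\|.$$
Together with Lemma 4.1, this bounds the inverse of the block triangular matrix $I+z\hat T$. The same argument applies to $\hat T+zI$.

Write $P(z)/(1+z)=H_0+\Xi S\,\Xi^T$. Here $H_0$ is the block off-diagonal part, $\Xi=\operatorname{diag}(C^T,B)$, and $S=\operatorname{diag}(Q_0+zQ_0^T,R_0+zR_0^T)/(1+z)$. Consider

$$\begin{bmatrix}H_0&\Xi&0\\\Xi^T&0&-I\\0&-I&S\end{bmatrix}.$$

Eliminating the trailing $2\times2$ block leaves $P(z)/(1+z)$. Eliminating $H_0$ leaves

$$\Phi=\begin{bmatrix}-\Xi^TH_0^{-1}\Xi&-I\\-I&S\end{bmatrix}.$$

Both pivots have bounded inverses, so $\Phi^{-1}$ is bounded if and only if $P(z)^{-1}$ is. For $|z|=1$ these matrices are Hermitian, and both pivots have signature zero. Hence $\Phi$ and $P(z)/(1+z)$ have the same signature. It is zero because $G$ has a neutral subspace of dimension $n$.

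The same construction for $\hat G_0$ gives a matrix $\hat\Phi$ of the same order. It differs from $\Phi$ only through the values at $z$ and $1/z$ of

$$\hat C(I+z\hat T)^{-1}WB-C(I+zT)^{-1}B=\big[(\hat CW-C)+z\hat C(I+z\hat T)^{-1}(WT-\hat TW)\big](I+zT)^{-1}B .$$

By Lemma 4.1(c), $\|\hat\Phi-\Phi\|\le\vartheta^{-O(\mu)}\tau$. Thus $\hat\Phi$ has a bounded inverse, and signature zero when $|z|=1$. Both properties pass to the pencil of $\hat G_0$ and survive the perturbation to $\hat G$. □

### 4.4 Return to the large equation

Let $\hat{\mathbb L}$ be a subspace (3.2) for $\hat G$, and define

$$\mathbb A=\{(x,p):(Wx,p)\in\hat{\mathbb L}\},\qquad \mathbb L=\{(x,W^Tp):(x,p)\in\mathbb A\}. \tag{4.5}$$

Since $W$ is typically very ill-conditioned, a short vector in $\mathbb L$ might come from a long vector in $\mathbb A$, which would magnify all errors. The following lemma excludes this. It also yields stability.

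**Lemma 4.3.** *Assume the hypotheses of Lemma 4.2 and let $c_2$ be sufficiently large. If $a=(x,p)$ lies in the complexification of $\mathbb A$ and $y=(x,W^Tp)$, then*
$$\|a\|\lesssim\|P(z_0)y\|\qquad\text{for all }|z_0|\le1-3\eta .$$

*Proof.* We write $\approx$ for equality up to an error $\lesssim\tau\|a\|$. Set
$$r=(r_1,r_2)=P(z_0)y,\qquad \hat r=(\hat r_1,\hat r_2)=\hat P(z_0)(Wx,p).$$
Lemma 4.1(c) gives $W^T\hat r_1\approx r_1$ and $\hat r_2\approx Wr_2$.

An eigenvector $v$ of $\hat P$ with eigenvalue $z_j$ satisfies $\hat P(z)^{-1}\hat P(z_0)v=\frac{z_0-z_j}{z-z_j}v$. The vector $(Wx,p)$ is a combination of eigenvectors with $|z_j|\ge1$. Therefore

$$(\xi(z),p(z)):=\hat P(z)^{-1}\hat r,\qquad x(z):=(I+zT)^{-1}\big(r_2-R(z)W^Tp(z)\big)$$

are analytic for $|z|<1$, with $p(z_0)=p$ and $x(z_0)=x$. By Lemma 4.2, their norms are $\lesssim\|a\|$ on $\Gamma$.

For $z\in\Gamma$, and with $\hat R(z),\hat Q(z)$ defined like $R(z),Q(z)$, we have

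$$(I+z\hat T)Wx(z)\approx Wr_2-\hat R(z)p(z)\approx(I+z\hat T)\xi(z).$$

Hence $Wx(z)\approx\xi(z)$. It follows that

$$Q(z)x(z)+(T^T+zI)W^Tp(z)\approx W^T\big[\hat Q(z)\xi(z)+(\hat T^T+zI)p(z)\big]\approx r_1 .$$

Thus $y(z):=(x(z),W^Tp(z))$ satisfies $P(z)y(z)\approx r$ on $\Gamma$. With $\beta=\|r\|+\tau\|a\|$, we obtain $\|y(z)\|\lesssim\beta$ and $\|\xi(z)\|\lesssim\beta$ there. By the maximum principle, $\|y\|\lesssim\beta$.

It remains to bound $p$. Partition $p=(p_1,p_2)$ conformally with $W$, and let $\hat r_{11}$ be the leading block of $\hat r_1$. Since $\hat T^T$ is block lower triangular,

$$\big\|p_1(z)-(F^T\otimes I_m+zI)^{-1}\hat r_{11}\big\|\lesssim\beta\qquad(z\in\Gamma).$$

The subtracted function is analytic outside $\Gamma$ and vanishes at infinity. It therefore contributes nothing to
$$p_1=\frac1{2\pi i}\oint_\Gamma \frac{p_1(z)}{z-z_0}\,dz,$$
and $\|p_1\|\lesssim\beta$. Because $W_2$ has orthonormal rows, $p_2=W_2(W^Tp-W_1^Tp_1)$. Altogether $\|a\|\lesssim\|r\|+\tau\|a\|$, and the last term is absorbed when $c_2$ is large. □

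## 5 The algorithm and proof of the main result

**Algorithm 1** Projection method with random pairing for the T-Riccati equation

*Input:* $E,A,B,C,Q_0,R_0$, the parameters $\kappa,\varphi,\mu$, and $\varepsilon$.

*Output:* Factors of an approximate solution $X$ of (1.2).

1. Compute $W$ and $\hat G_0$ by (4.2)–(4.4), and draw $\hat G$.
2. Draw $\rho$ uniformly from $[\eta,2\eta]$ and set $\omega_0=(4/\rho^2-1)^{1/2}$.
3. Compute the eigenvectors of $\hat P$ and the random subspace $\hat{\mathbb L}$ of (3.2). Report failure if $\operatorname{sig}(\omega_0)\neq0$ for $\hat G$.
4. Compute an orthonormal basis $V$ of $\operatorname{range}(W^T)$. Write the subspace (4.5) as
$$\mathbb L=(\ker W\times\{0\})\oplus\operatorname{range}\begin{bmatrix}VU_1\\VU_2\end{bmatrix},\qquad U_1^TU_1+U_2^TU_2=I.$$
Report failure if $U_1$ is not square.
5. Obtain $\tilde U_1$ from $U_1$ by raising all singular values below $\eta$ to $\eta$.
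6. Return the factors of $X=(A-E)^{-T}V\,U_2\tilde U_1^{-1}\,V^T$.

*Proof of Theorem 2.2.* The rank and cost can be read off the algorithm. In Step 4, $U_1$ and $U_2$ are obtained from $WV$ and a basis of $\hat{\mathbb L}$ by computations of order $O(k)$.

*The compressed subspace.* Except with probability at most $6\mu\eta$, the circle $|z+1|=\rho$ has distance at least $\eta^2$ from $\mathcal Z$. It meets the unit circle at the points corresponding to $s=\pm i\omega_0$. By Lemma 4.2, Step 3 succeeds, and the spectral projector

$$\Pi_\rho=\frac1{2\pi i}\oint_{|z+1|=\rho}\hat P(z)^{-1}\hat G^T\,dz$$

satisfies $\|\Pi_\rho\|\lesssim1$. It maps $\hat{\mathbb L}$ into $\hat{\mathbb L}_{\rm hi}$, while $I-\Pi_\rho$ maps $\hat{\mathbb L}$ into $\hat{\mathbb L}_{\rm lo}$. The form $\hat G$ vanishes between these two subspaces, so
$$\|\hat G|_{\hat{\mathbb L}}\|\lesssim\|\hat G|_{\hat{\mathbb L}_{\rm lo}}\|+\|\hat G|_{\hat{\mathbb L}_{\rm hi}}\|.$$

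By Lemma 4.2 with $\vartheta=\delta$, the signature of $\hat G$ vanishes outside arcs of the unit circle of total length $O(\mu\delta)$. Its modulus never exceeds $2k$. Since $|dz|=2\,d\omega/(1+\omega^2)$ and $1\le\omega_0\le2/\eta$, both integrals in Theorem 3.1 are $\lesssim\delta$. Markov's inequality gives $\|\hat G|_{\hat{\mathbb L}}\|\lesssim\delta$ except with probability $\eta$. The total failure probability is at most $7\mu\eta\le\varepsilon$.

*The lifted subspace.* Let $a=(x,p)$ and $a'=(x',p')$ lie in $\mathbb A$, with images $y,y'\in\mathbb L$. Lemma 4.1(c) gives
$$\big|y^TGy'-(Wx,p)^T\hat G\,(Wx',p')\big|\lesssim\tau\|a\|\|a'\|.$$
By Lemma 4.3, $\|a\|\lesssim\|y\|$. Hence $\|G|_{\mathbb L}\|\lesssim\delta$ and $\dim\mathbb L=\dim\mathbb A\ge n$.

Let $[U,U_\perp]$ be orthogonal with $\operatorname{range}(U)=\mathbb L$, and let $G_{ij}$ be the blocks of $G$ in this basis. For $|z|\le1-3\eta$ we have
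$$1\lesssim\sigma_{\min}(P(z)U),\qquad \|U^TP(z)U\|\lesssim\delta.$$
For large $c_2$, it follows that $\|G_{11}\|\le\eta$ and that $U_\perp^TP(z)U=G_{21}+zG_{12}^T$ is injective. In particular, $\dim\mathbb L=n$ and Step 4 succeeds.

*The backward error.* Replace $G_{11}$ by zero and $G_{12}$ by $(1-3\eta)G_{12}$. This gives a matrix $G'$ with $\|G'-G\|=O(\kappa^2\eta)$ for which $\mathbb L$ is neutral and stable.

By Step 5, $\operatorname{graph}(VU_2\tilde U_1^{-1}V^T)=(I+\Delta)\mathbb L$ with $\|\Delta\|\le\eta$. This graph is neutral and stable for $(I+\Delta)^{-T}G'(I+\Delta)^{-1}$, which is again within $O(\kappa^2\eta)$ of $G$. Undoing the congruence of Section 4.1 turns it into $\operatorname{graph}(X)$ and multiplies the perturbation by at most four. For large $c_1$, the resulting backward error is at most $\varepsilon$. □

## 6 Convergence to a semi-stabilizing solution

A small backward error does not prevent $\|X\|$ from growing as $\varepsilon\to0$, because a semi-stable neutral subspace need not be a graph. We now correct the output so that it stays bounded.

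We return to the original data, with $Q$ and $R$ symmetric. Assume that $A-sE$ has index at most one, that is, $p^TAx$ is a nondegenerate pairing of $p\in\ker E^T$ with $x\in\ker E$. Let $\mathfrak L$ be the set of semi-stable neutral subspaces of $G$. Write $\operatorname{pr}\mathbb L=\{x:(x,p)\in\mathbb L\text{ for some }p\}$. We require

$$\operatorname{pr}\mathbb L+\ker E=\mathbb R^n\qquad\text{for all }\mathbb L\in\mathfrak L. \tag{6.1}$$

**Proposition 6.1.** *For symmetric $Q,R$ and index at most one, condition (6.1) holds in each of the following cases.*

(a) *A semi-stabilizing solution exists, and $\mathbb L+\ker N$ is the same for all $\mathbb L\in\mathfrak L$.*

(b) *$R$ is semidefinite, and all finite eigenvalues of $A-sE$ have negative real part.*

*Proof.* Since $\ker N=\ker E\times\ker E^T$, the left-hand side of (6.1) is $\operatorname{pr}(\mathbb L+\ker N)$. This proves (a).

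For (b), let $\mathbb P=\{p:(0,p)\in\mathbb L\}$. Neutrality and semidefiniteness give $R\,\mathbb P=0$, and then $A^T\mathbb P$ and $E^T\mathbb P$ lie in $(\operatorname{pr}\mathbb L)^\perp$. Comparing dimensions, we get $A^T\mathbb P=(\operatorname{pr}\mathbb L)^\perp$. Thus $\mathbb P$ is invariant under $A^{-T}E^T$.

A nonzero eigenvalue $1/\lambda$ of this restriction, with eigenvector $p$, would give $(M-\lambda N)(0,p)=0$ with $\operatorname{Re}\lambda<0$. This contradicts semi-stability. The restriction is therefore nilpotent, and it vanishes because the index is at most one. So $\mathbb P\subseteq\ker E^T$. By nondegeneracy of the pairing, no nonzero vector of $A^T\mathbb P$ is orthogonal to $\ker E$, which is (6.1). □

For $w\in\ker N$ with $w^TMw\ne0$, the reflection

$$\Theta(w)=I-\frac{2ww^TM}{w^TMw}$$

satisfies $\Theta(w)^TG\,\Theta(w)=G$, so it maps $\mathfrak L$ to itself. Draw independent standard Gaussian vectors $w_1,w_2,\ldots\in\ker N$, and put $\Theta_j=\Theta(w_j)\cdots\Theta(w_1)$ and $\Theta_0=I$. If $E$ is nonsingular, only $j=0$ is used.

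**Theorem 6.2.** *Assume the hypotheses of Theorem 2.2, symmetric $Q,R$, index at most one, and (6.1). For each $\alpha\in(0,1)$ there are $\Lambda,\gamma,\varepsilon_0>0$, depending only on $\alpha$ and the equation, with the following property. Let $X$ have rank at most $k$ and backward error at most $\varepsilon\le\varepsilon_0$. Then, with probability at least $1-\alpha$, some $j\le k$ satisfies*

$$\Theta_j\operatorname{graph}(X)=\operatorname{graph}(X'),\qquad\|X'\|<\Lambda,\qquad\|\Theta_j^{-1}\|<\Lambda .$$

*Every such $X'$ has rank at most $2k$ and residuals in (1.1) of norm at most $\Lambda^2(1+\Lambda^2)\varepsilon$. It lies within $\varepsilon^\gamma$ of a semi-stabilizing solution.*

*Proof.* Suppose that $G_i\to G$ and that semi-stable neutral subspaces of $G_i$ converge to $\operatorname{range}(U)$. The limit is neutral. Since $P$ is regular, $\det(U_\perp^TP(z)U)$ does not vanish identically. By Hurwitz's theorem it has no zero in $|z|<1$. Hence $\mathfrak L$ is compact, and $\operatorname{graph}(X)$ approaches $\mathfrak L$ uniformly as $\varepsilon\to0$.

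Let $\mathbb L\in\mathfrak L$ contain a vector $y=(0,p)\ne0$. Neutrality and (6.1) imply $E^Tp=0$. By the index assumption, $y^TMw\ne0$ and $w^TMw\ne0$ for almost every $w=(x_w,p_w)\in\ker N$. By (6.1), almost every $w$ also has $x_w\notin\operatorname{pr}\mathbb L$.

For such $w$, the reflection fixes $\mathbb L\cap(Mw)^\perp$, whose projection is all of $\operatorname{pr}\mathbb L$. It maps $y$ to a vector whose first component is a nonzero multiple of $x_w$. Thus it increases $\dim\operatorname{pr}\mathbb L$ by one. It follows that $\Theta_j\mathbb L$ is almost surely a graph for $j=j(\mathbb L):=n-\dim\operatorname{pr}\mathbb L$.

Choose $\Lambda$ so large that the two norm bounds hold for this $\mathbb L$ with probability greater than $1-\alpha$. By Fatou's lemma, the same is true in a neighborhood of $\mathbb L$, which we take to have gap radius less than one. Finitely many such neighborhoods cover $\mathfrak L$. This gives $\Lambda$ and $\varepsilon_0$.

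If $\operatorname{graph}(X)$ lies in the neighborhood of $\mathbb L$, then the orthogonal projection onto it is injective on $\mathbb L\cap(\{0\}\times\mathbb R^n)$. The image is orthogonal to $\ker X\times\{0\}$, so $j(\mathbb L)\le k$. Since $\operatorname{rank}(\Theta_j-I)\le j$, we have $\operatorname{rank}X'\le2k$.

The matrix $X'$ has backward error at most $\Lambda^2\varepsilon$, which gives the residual bound. Finally, consider all matrices of norm at most $\Lambda$ and backward error at most $t$. Let $g(t)$ be the supremum of their distances to the set of semi-stabilizing solutions. By the first paragraph, $g(t)\to0$ as $t\to0$. The function $g$ is semialgebraic, and a semialgebraic function that tends to zero is bounded near zero by a positive power of $t$ [5, Section 2.6]. Decreasing $\varepsilon_0$ completes the proof. □

Since $k=O(\log(1/\varepsilon))$, both the residual and the forward error in Theorem 6.2 decrease geometrically with the number of solves. Unlike the constants in Theorem 2.2, $\Lambda$ and $\gamma$ come from compactness and are not explicit.

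## 7 Conclusions and future work

Under Assumption 2.1, a solvable T-Riccati equation with low-rank data can be solved to backward error $\varepsilon$ with $O(\log(1/\varepsilon))$ shifted solves. The method never determines the Jordan structure on the imaginary axis and does not need a solvable compressed equation. This answers the large-scale question of [8] in the sense of backward error for regular pencils with no open-loop eigenvalue in the open right half-plane. Under the hypotheses of Theorem 6.2 it also gives forward convergence.

Three limitations remain. The backward perturbation need not preserve the symmetry of $Q$ and $R$ or the rank of $E$. For higher index, or without (6.1), we have not proved that a bounded approximation can be selected. Finally, the analysis assumes exact arithmetic, its tolerances are conservative, and we report no numerical experiments.
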